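# Linear or Square Root: The Speedup of Parallel Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular frameworks for Bayesian optimization parallelize acquisition functions generically, by fantasizing the outcomes of pending evaluations. We ask how much generic parallelization can gain: by what factor can $q$ workers shorten an arbitrary sequential policy while reproducing the distribution of its run? Under Gaussian noise and a Matérn-$\nu$ prior in dimension $d$, the answer is exactly $q$ if $\nu>d/2$, and of order $\sqrt q$ if $\nu\le d/2$. A speedup of order $\sqrt q$ is attainable under every prior on continuous functions, so it is the optimal model-agnostic guarantee. The linear speedup comes from a simple asynchronous wrapper built on one fixed base sample. For objectives in a reproducing kernel Hilbert space, this wrapper preserves every almost sure property of every policy without any additional evaluations. After a warm-up that does not depend on the horizon, it reproduces the entire infinite run to any accuracy in total variation.

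## 1 Introduction

Bayesian optimization (BO) methods are usually designed one evaluation at a time, but are often deployed on many workers. The BoTorch framework of Balandat et al. [1] bridges this gap generically. Any Monte-Carlo acquisition function, on any model that can be sampled, becomes asynchronous by integrating over the outcomes at pending points. The theory in [1] covers the optimization of these acquisition functions with fixed base samples and the asymptotic optimality of the one-shot Knowledge Gradient. It does not say what a policy loses by being parallelized.

Ideally it would lose nothing. A user would write a sequential policy, with any surrogate, look-ahead depth and inexact inner optimizer, and $q$ workers would deliver the same results $q$ times faster. We study when this is possible. Our contributions are:

- An asynchronous wrapper that gives every policy a speedup of exactly $q$ when the objective lies in a reproducing kernel Hilbert space (RKHS).
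- An exact rejection sampler on fantasy rollouts that gives every policy a speedup of order $\sqrt q$ under any prior on continuous functions.
- A matching lower bound against all parallel algorithms for Matérn priors with $\nu\le d/2$, which locates the transition between the two regimes.

Section 2 reviews earlier work, and Section 3 defines the speedup and states the main result. Section 4 presents the two algorithms and Section 5 the lower bound. All proofs are in Appendix A.

## 2 Background and Related Work

Common parallel heuristics impute pending outcomes [2] or average over them [1, 3]. Simulation matching [4] shares our aim: it picks a batch that resembles simulated runs of a sequential policy, but it does not reproduce their law.

Existing guarantees for parallel Gaussian process (GP) optimization bound the regret of particular algorithms [5, 6]. Desautels et al. [5] introduced a warm-up that makes the posterior variance uniformly small, which we also use. Takeno and Iwazaki [7] obtain an additive dependence on $q$ for Thompson sampling without a warm-up. The randomized kriging believer of Sugiura et al. [8] wraps an arbitrary policy, and has Bayesian regret bounds when that policy satisfies a confidence-bound type condition. Purpose-built elimination algorithms have near-minimax regret with very few batches [9]. In contrast, we compare the laws of the parallel and sequential runs, so we need no regret analysis of the policy.

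The closest result of this kind is the queue reduction of Joulani et al. [10]. It runs any bandit algorithm under delays by storing rewards separately for each of finitely many arms. The reduction in [11] covers richer models, but starts from an algorithm that already uses few batches.

Our proofs draw on several known ideas. The wrapper combines Gaussian data splitting [12] with pathwise conditioning [13]. Proposing several steps and then testing them is familiar from protocol compression [14] and speculative decoding [15]. Our acceptance test uses a Brownian version of Huber's Bernoulli factory [16], and our hard policy uses a variant of Schulman's tree codes [17]. Smoothness $d/2$ is also the threshold for the asymptotic equivalence of regression and white noise [18, 19], a question that involves no adaptivity.

## 3 Emulating a Sequential Policy

Let $\mathbb X=[0,1]^d$, and let $f$ be drawn from a prior on $C(\mathbb X)$. An evaluation at $x$ returns $f(x)$ plus independent Gaussian noise of known variance, which we normalize to one. A *policy* $\pi$ chooses $x_t$ as a measurable function of a random seed $U$ and of $y_1,\dots,y_{t-1}$. Its *run* is $(U,x_1,y_1,x_2,y_2,\dots)$. We write $P_f^\pi$ for the law of the run given $f$, and $P^\pi_{f,T}$ for the law of its first $T$ steps.

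An *$(R,q)$-algorithm* performs $R$ rounds of at most $q$ evaluations each, and then outputs a purported run of length $T$, with law $Q_f$. It may randomize, evaluate anywhere, and use unlimited computation. It knows the policy and the prior. Define

$$
\mathrm{err}(T,R,q)=\sup_\pi\ \inf_{(R,q)\text{-algorithms}}\ \mathbb E_f\,\mathrm{TV}(P^\pi_{f,T},Q_f).
$$

The expectation is the total variation distance between the two joint laws of the objective and the run. The *speedup* of the prior is

$$
S(q)=\sup\bigl\{s>0:\ \mathrm{err}(T,\lceil T/s\rceil,q)\to0\text{ as }T\to\infty\bigr\}.
$$

A *Matérn-$\nu$ prior*, $\nu>0$, is a centered stationary GP whose spectral density is a positive multiple of $(\omega_0^2+|\omega|^2)^{-\nu-d/2}$, with $\omega_0>0$. Its paths are continuous. Its RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm [20].

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $d,q\ge1$:*

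1. *every prior on $C(\mathbb X)$ has $S(q)\ge c\sqrt q$;*
2. *a Matérn-$\nu$ prior with $\nu>d/2$ has $S(q)=q$;*
3. *a Matérn-$\nu$ prior with $\nu\le d/2$ has $c\sqrt q\le S(q)\le100\sqrt q$.*

For the widely used Matérn-5/2 prior, the speedup is therefore linear up to dimension four and of order $\sqrt q$ from dimension five on.

## 4 Parallel Bayesian Optimization via Fantasies

### 4.1 Linear Speedup with One Fixed Base Sample

Choose a kernel $k$, which need not be related to the policy's model. Choose also a tuple $\mathbf z$ of warm-up points, possibly empty. Let

$$
\Sigma(x,x')=k(x,x')-k(x,\mathbf z)\,(k(\mathbf z,\mathbf z)+I)^{-1}k(\mathbf z,x').
$$

If $\max_x\Sigma(x,x)<1/q$, then $\Sigma(\mathbf x,\mathbf x)$ has trace below one for every tuple $\mathbf x$ of at most $q$ points. Hence $I-\Sigma(\mathbf x,\mathbf x)\succ0$.

The wrapper maintains a function $G$ and the set $\mathcal P$ of pending evaluations.

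- **Initialize.** Draw a base sample $g\sim\mathcal{GP}(0,k)$, observe $\mathbf y_{\mathbf z}$, and set
$$G=g+k(\cdot,\mathbf z)(k(\mathbf z,\mathbf z)+I)^{-1}(\mathbf y_{\mathbf z}-g(\mathbf z)).$$
- **Dispatch.** When a worker is free, give it the policy's next point $x_t$. Put $\mathbf x=(\mathbf x_{\mathcal P},x_t)$. Draw a fantasy $\tilde y_t$ as the last coordinate of
$$\mathcal N\bigl(G(\mathbf x),\ I-\Sigma(\mathbf x,\mathbf x)\bigr),\tag{1}$$
conditioned on the other coordinates being the earlier fantasies $\tilde{\mathbf y}_{\mathcal P}$. Report $\tilde y_t$ to the policy and add $t$ to $\mathcal P$.
- **Return.** When an observation $y_i$ arrives, remove $i$ from $\mathcal P$ and set
$$G\leftarrow G+\Sigma(\cdot,x_i)(y_i-\tilde y_i).\tag{2}$$

This differs from ordinary fantasizing in two ways. The model covariance in (1) is *subtracted* from the noise covariance. Also, fantasies are never replaced: real observations reach the policy only through the correction (2).

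The order of dispatches and returns may depend on $f$, on the run so far, and on independent randomness, provided $|\mathcal P|\le q$. It may not otherwise depend on the noise. Let $Q_f^\pi$ be the law of the infinite run $(U,x_1,\tilde y_1,\dots)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Suppose (i) $\mathcal{GP}(0,k)$ has continuous paths, (ii) $\max_x\Sigma(x,x)<1/q$, and (iii) $f$ lies in the RKHS of $k$, with norm $\|f\|_k$. Then, for every policy and schedule:*

1. *every event $E$ satisfies $Q_f^\pi(E)\le\Phi\bigl(\Phi^{-1}(P_f^\pi(E))+\|f\|_k\bigr)$, and likewise with the two laws exchanged;*
2. *the two laws have the same null sets, and $\mathrm{TV}(P_f^\pi,Q_f^\pi)\le\|f\|_k/\sqrt{2\pi}$.*

The scale of $k$ is ours to choose. If $k=k_0/\lambda$, then $\|f\|_k=\sqrt\lambda\,\|f\|_{k_0}$.

For $\lambda>q\max_xk_0(x,x)$, no warm-up is needed. The workers evaluate exactly the points of the run, and every almost sure property of the sequential policy carries over. This includes consistency and almost sure rates of simple or cumulative regret, with their leading constants.

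For small $\lambda$, the two infinite runs are nearly indistinguishable. A finite warm-up satisfying (ii) always exists. Take a finite set such that each $x$ has a member $z$ with $\mathbb E(g(x)-g(z))^2<1/(2q)$, and evaluate each member $2q$ times. The average at $z$ then predicts the value at $x$ with mean squared error below $1/q$, and $\Sigma(x,x)$ is at most this error. The warm-up depends on neither the policy nor the horizon.

### 4.2 Square-Root Speedup for Arbitrary Models

Without smoothness, we roll the policy forward on fantasies and use the workers to test the rollout. Let $q\ge4$, $L=\lfloor\sqrt q\rfloor$ and $\varsigma^2=L/(L-1)$, and let $\hat f$ be a rough estimate of $f$.

An *attempt* draws base samples $w\sim\mathcal N(0,\varsigma^2I_L)$. It extends the accepted run by $L$ steps $x_1,\dots,x_L$, reporting $\hat f(x_i)+w_i$ at step $i$. The attempt is accepted with probability proportional to the likelihood ratio of this extension under the true $f$, and is discarded otherwise. That ratio is unknown. However, evaluating each proposed point $L$ times fits in one round, and a constant expected number of such rounds suffices to flip a coin with exactly the required probability.

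**Theorem 3.** *Suppose (i) $q\ge4$ and (ii) $\hat f$ is a known measurable function with $\|f-\hat f\|_\infty\le1/L$. There are an acceptance test and an absolute constant $C$ such that, for every policy:*

1. *the accepted run has exactly the law $P_f^\pi$;*
2. *its first $T$ steps take at most $C\lceil T/L\rceil$ rounds, except with probability at most $CL/T$.*

Under any prior on $C(\mathbb X)$, a finite warm-up provides such an $\hat f$ with probability as close to one as desired. The result thus applies to deep GPs, Bayesian neural networks and all other models with continuous samples. Unlike the wrapper, this algorithm also evaluates discarded points. It preserves the policy's recommendations, but not the cumulative regret of the evaluations actually made.

## 5 A Square-Root Barrier for Rough Priors

**Theorem 4.** *Suppose (i) the prior is Matérn-$\nu$ and (ii) $R_T=\lceil T/(100\sqrt q)\rceil$, with $q$ fixed. Then $\liminf_{T\to\infty}\mathrm{err}(T,R_T,q)$ is (1) at least $1/2$ if $\nu<d/2$, and (2) positive if $\nu=d/2$.*

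A Matérn sample contains order $T$ independent bumps of height $\theta\asymp T^{-\nu/d}$. Our hard policy measures one bump, records the sign of the result, and uses all signs so far to select the next bump. The sum of these signs, weighted by the standardized bump coefficients, has mean of order $\theta T$ and fluctuations of order $\sqrt T$. The mean is detectable precisely when $\nu\le d/2$.

A parallel algorithm must produce the same correlation. It could work on distant parts of the run at once, or choose among many candidate runs after seeing the data. We use a tree code to make both strategies ineffective. Up to an arbitrarily small multiple of $\theta T$, each round then contributes at most $3\theta\sqrt q$ (Lemma 3).

## 6 Discussion and Outlook

For smooth objectives, parallelization can be separated from the design of the policy. In particular, under a Matérn prior with $\nu>d/2$, the Bayes-optimal $T$-step policy for any utility in $[0,1]$ can be matched to within $\varepsilon$ in $T/q+O(1)$ rounds. The constant depends only on the prior, $q$ and $\varepsilon$. Without smoothness, a speedup of order $\sqrt q$ remains available, and no method can guarantee more for all policies.

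The results have limits. They assume Gaussian noise of known positive variance, and they count evaluation rounds rather than computation. Theorem 4 concerns emulation, and does not rule out good regret for particular parallel algorithms such as those in [8, 9]. Its construction needs horizons that are doubly exponential in a power of $q$. We have not optimized constants or run experiments. Behavior at short horizons and under unknown noise distributions remains open.

### Broader Impact

This work is theoretical. In an application, the values reported to the policy are synthetic and should be stored separately from real measurements.

## Appendix A: Auxiliary Results and Proofs

We use two classical theorems.

- **Cameron–Martin** [21]. Let $f\ne0$ lie in the RKHS of $k$. Then $\mathcal{GP}(f,k)$ has density $\exp(\|f\|_k\zeta-\|f\|_k^2/2)$ with respect to $\mathcal{GP}(0,k)$. The statistic $\zeta$ is $\mathcal N(\|f\|_k,1)$ under the former law and $\mathcal N(0,1)$ under the latter.
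- **Sudakov–Fernique** [22]. If centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.

### A.1 An Exponential Coin

**Lemma 1.** *There is a randomized procedure that observes a unit-variance Brownian motion with unknown drift $\xi\le-1$ up to a stopping time $\tau$, and outputs heads with probability $e^\xi$. Moreover, $\mathbb E\tau^2$ is bounded by an absolute constant.*

**Proof of Lemma 1.** Put $a_i=4^i/2$ and $\xi_i=\xi+1-2^{-i}\le0$. In stage $i=0,1,\dots$, negate the fresh increments of the observed motion and add a known drift, to obtain a Brownian motion $X$ that starts at $a_i$ and has drift $-\xi_i$. Run $X$ until it hits $0$ or $a_{i+1}$. At $0$, output heads. At $a_{i+1}$, continue to the next stage with probability $\exp(-2^{i+1})$, and output tails otherwise.

Let $p_i=e^{2a_i\xi_i}\in[0,1]$. The process $e^{2\xi_iX}$ is a martingale, and $2a_{i+1}(\xi_{i+1}-\xi_i)=2^{i+1}$. Optional stopping gives

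$$
p_i=\mathbb P(X\text{ exits at }0)+\mathbb P(X\text{ exits at }a_{i+1})\,e^{-2^{i+1}}p_{i+1}.
$$

Stage $i\ge1$ is reached with probability at most $e^{-2^i}$. Iterating the identity therefore shows that heads has probability $p_0=e^\xi$.

An increment of $X$ over time $a_{i+1}^2$ has density at most $0.4/a_{i+1}$. So stage $i$ lasts longer than $ja_{i+1}^2$ with probability at most $0.4^j$, and its duration has second moment $O(a_{i+1}^4)$. By Minkowski's inequality, $(\mathbb E\tau^2)^{1/2}=O\bigl(\sum_i16^ie^{-2^{i-1}}\bigr)=O(1)$. ∎

### A.2 A Tree Code That Limits Parallel Progress

Fix positive integers $m,n,A$ with $A$ a perfect square, and put $D=mn$.

- A *block* is an element of $\{\pm1\}^m$.
- The tree $\mathbb T$ consists of the sequences of fewer than $n$ blocks, ordered by extension. A *subtree* is a nonempty set of nodes that is closed under taking ancestors.
- A *site* is an element of $\{0,\dots,n-1\}\times\{1,\dots,A\}$. Its first coordinate is its *depth*.
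- A *labelling* assigns to each node $u$ a site $\ell(u)$ of the same depth.
- A *cell* is a pair consisting of a site and a sign string of length less than $m$. There are $J=nA(2^m-1)$ cells, and they index the standard basis $(\mathbf e_j)$ of $\mathbb R^J$.

For a site $\ell$ and a block $b$, let $a(\ell,b)=\sum_{p=1}^mb_p\,\mathbf e_{(\ell,\,b_1\cdots b_{p-1})}$. Cut $\sigma\in\{\pm1\}^D$ into blocks $\sigma^0,\dots,\sigma^{n-1}$, and set

$$
u_i=(\sigma^0,\dots,\sigma^{i-1}),\qquad a_i=a(\ell(u_i),\sigma^i),\qquad a(\sigma)=\sum_{i=0}^{n-1}a_i=\sum_{t=1}^D\sigma_t\mathbf e_{j_t}.\tag{3}
$$

The cells $j_1,\dots,j_D$ are distinct, and $j_t$ is determined by $\sigma_1,\dots,\sigma_{t-1}$.

Call a set $H$ of sites *sparse* if it has at most $\sqrt A$ sites at each depth. Let $X(H,\mathcal T)$ be the number of nodes $u\in\mathcal T$ with $\ell(u)\in H$.

**Lemma 2.** *Suppose $\eta\in(0,1)$ and $\log_2A\ge4(2^m+2)/\eta$. There is a labelling such that every sparse $H$ and every subtree $\mathcal T$ satisfy*

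$$
X(H,\mathcal T)\le2|H|+\tfrac\eta2|\mathcal T|+n.
$$

**Proof of Lemma 2.** Choose the labels independently and uniformly. A node's label lies in a given sparse $H$ with probability at most $A^{-1/2}$, so $\mathbb EA^{X(H,\mathcal T)/2}\le2^{|\mathcal T|}$.

A subtree is determined by listing each node's set of children in breadth-first order, so there are at most $2^{2^mp}$ subtrees with $p$ nodes. Also $\sum_HA^{-|H|}\le(1+1/A)^{nA}\le e^n$. Hence

$$
\mathbb E\sum_{H,\mathcal T}A^{X(H,\mathcal T)/2-|H|}\,2^{-(2^m+2)|\mathcal T|}\le e^n\sum_{p\ge1}2^{-p}=e^n.
$$

For some labelling, every summand is therefore at most $e^n$. Taking logarithms gives

$$
X(H,\mathcal T)\le2|H|+\frac{2(2^m+2)|\mathcal T|+2n\log_2e}{\log_2A},
$$

which implies the claim. ∎

Call an $\mathbb R^J$-valued martingale $(W_r,\mathcal F_r)$ with $W_0=0$ *$q$-limited* if the following holds. There are $\mathcal F_{r-1}$-measurable integers $N_{r,j}\ge0$ with $\sum_jN_{r,j}\le q$. Given $\mathcal F_{r-1}$, the coordinates of $\Delta_r=W_r-W_{r-1}$ are independent centered Gaussians with variances $v_{r,j}\le N_{r,j}$.

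**Lemma 3.** *For every $q\ge1$ and $\kappa>0$ there are $m$ and $A$ with the following property. For every $n$ there is a labelling such that, for all $q$-limited martingales and all $1\le R\le D$,*

$$
\mathbb E\max_{\sigma}\langle a(\sigma),W_R\rangle\le3R\sqrt q+\kappa D.
$$

**Proof of Lemma 3.** Choose $\eta\in(0,1)$, and then $m$, so that

$$
\sqrt{12\eta q}+\frac{4q}{\eta\sqrt m}\le\kappa.\tag{4}
$$

Choose $A$ as in Lemma 2 with $\sqrt A\ge q/\eta^2$, and take the labelling of that lemma.

*Step 1: a small growing subtree.* Call a site *heavy at time $r$* if the sum of $N_{r',j}$ over its cells $j$ and over $r'\le r$ is at least $\eta m$. At most $Rq/(\eta m)\le nq/\eta$ sites are heavy at time $R$.

Let $H_r$ consist of the sites heavy at time $r$, keeping at each depth only the first $\sqrt A$ to become heavy. All ties are broken by fixed rules. The sets $H_r$ are sparse and increasing, with $H_0=\emptyset$. Call a depth *crowded* if some heavy site there is omitted by time $R$. There are at most $nq/(\eta\sqrt A)\le\eta n$ crowded depths.

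Let $\mathcal T_0$ consist of the root. For $r\ge1$, let $\mathcal T_r$ maximize $X(H_r,\mathcal T)-\eta|\mathcal T|$ over subtrees $\mathcal T\supseteq\mathcal T_{r-1}$. Both $H_r$ and $\mathcal T_r$ are $\mathcal F_{r-1}$-measurable. The value attained is nondecreasing in $r$, so it is at least $-\eta$. Lemma 2 then gives $\frac\eta2|\mathcal T_r|\le2|H_r|+n+\eta$, and hence

$$
|\mathcal T_r|\le M:=8nq/\eta^2.
$$

For a given $\sigma$, let $i_r$ be the largest $i$ with $u_i\in\mathcal T_r$. We split

$$
\langle a(\sigma),W_R\rangle=\sum_{r=1}^R\sum_{i=0}^{n-1}\langle a_i,\Delta_r\rangle
$$

into the terms with $i<i_r$, $i=i_r$ and $i>i_r$. We bound the expected maximum over $\sigma$ of each part.

*Step 2: the terms with $i<i_r$.* For a node $u$ of depth $i$, the vector $a_0+\dots+a_{i-1}$ is the same for all $\sigma$ passing through $u$. Call it $\bar a(u)$. Its entries lie in $\{0,\pm1\}$, so $\langle\bar a(u),\Delta_r\rangle$ has conditional variance at most $q$.

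Set $Y_0=0$ at the root. For $u\in\mathcal T_r$, set

$$
Y_r(u)=Y_{r-1}(u')+\langle\bar a(u),\Delta_r\rangle,
$$

where $u'$ is the deepest node of $\mathcal T_{r-1}$ on the path from the root to $u$. The terms under consideration sum to $Y_R(u_{i_R})$.

For $\alpha>0$, put $\Psi_r=\sum_{u\in\mathcal T_r}e^{\alpha Y_r(u)}$, and let $\delta_r=|\mathcal T_r\setminus\mathcal T_{r-1}|$. Each $u'$ arises from at most $1+\delta_r$ nodes $u$, so

$$
\mathbb E[\Psi_r\mid\mathcal F_{r-1}]\le(1+\delta_r)\,e^{\alpha^2q/2}\,\Psi_{r-1}.
$$

Conditional Jensen and $\sum_r\delta_r\le M$ give $\alpha\,\mathbb E\max_uY_R(u)\le\mathbb E\log\Psi_R\le M+\alpha^2qR/2$. Optimizing $\alpha$ bounds this part by

$$
\sqrt{2MqR}\le\frac{4qD}{\eta\sqrt m}.
$$

*Step 3: the terms with $i=i_r$.* The term of round $r$ is at most $\max_{\ell,b}\langle a(\ell,b),\Delta_r\rangle$. Condition on $\mathcal F_{r-1}$.

For each site, the sign strings of length at most $m$ form a binary tree. Its inner vertices are the site's cells, and its leaves are the blocks. Give both edges below cell $j$ the length $2v_{r,j}$, and glue the trees of all sites at their roots. The total length is at most $4q$.

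The variance of $\langle a(\ell,b)-a(\ell',b'),\Delta_r\rangle$ is at most the distance between the two leaves. Indeed, a cell at which two blocks of the same site diverge contributes $4v_{r,j}$ to both quantities. Every other cell that does not cancel contributes $v_{r,j}$ to the variance and $2v_{r,j}$ to the distance.

A depth-first walk assigns the leaves times in $[0,8q]$ whose differences dominate their distances. By Sudakov–Fernique, the expected maximum is at most that of a standard Brownian motion on $[0,8q]$, which is $\sqrt{16q/\pi}<3\sqrt q$. This part is therefore at most $3R\sqrt q$.

*Step 4: the terms with $i>i_r$.* For $i\ge1$, let $r_i$ be the largest $r\in\{0,\dots,R\}$ with $u_i\notin\mathcal T_r$. These terms sum to

$$
\sum_{i\ge1}\langle a_i,W_{r_i}\rangle.\tag{5}
$$

For fixed $r$, the nodes $u_i$ with $r_i=r$ form a path attached directly to $\mathcal T_r$. At most a fraction $\eta$ of them have labels in $H_r$. For $r=0$ this is trivial, and for $r\ge1$ adding the path to $\mathcal T_r$ would otherwise contradict its maximality. Thus at most $\eta n$ indices $i$ have $\ell(u_i)\in H_{r_i}$.

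At most $\eta n$ further indices are crowded depths. For every remaining $i$, the site $\ell(u_i)$ is not heavy at time $r_i$, so $W_{r_i}$ is nonzero on fewer than $\eta m$ of its cells.

Consequently (5), expanded over cells, has at most $3\eta D$ nonzero terms, and they involve distinct cells. By Cauchy–Schwarz, for every $\sigma$ it is at most

$$
\Bigl(3\eta D\sum_j\max_{r\le R}W_{r,j}^2\Bigr)^{1/2}.
$$

Doob's inequality gives $\mathbb E\sum_j\max_rW_{r,j}^2\le4Rq\le4Dq$. So this part is at most $D\sqrt{12\eta q}$.

Adding the three bounds and using (4) completes the proof. ∎

### A.3 Proofs of the Theorems

**Proof of Theorem 2.** Fix $f$. First consider an *ideal* wrapper, which draws $g$ from $\mathcal{GP}(f,k)$ and is otherwise unchanged. We show that its run has exactly the law $P_f^\pi$.

Put $e=G-f$, $v_i=y_i-f(x_i)$ and $\tilde v_i=\tilde y_i-f(x_i)$. Let $\mathcal G$ be generated by the seed, the schedule's randomness and the fantasies reported so far. It does not include the real observations. We claim that after initialization, and after each dispatch or return,

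$$
e\mid\mathcal G\ \sim\ \mathcal{GP}\bigl(\Sigma(\cdot,\mathbf x_{\mathcal P})\tilde{\mathbf v}_{\mathcal P},\ \ \Sigma-\Sigma(\cdot,\mathbf x_{\mathcal P})\Sigma(\mathbf x_{\mathcal P},\cdot)\bigr).\tag{6}
$$

*Initialization.* Let $g_0=g-f\sim\mathcal{GP}(0,k)$, and let $\mathbf v_{\mathbf z}$ be the warm-up noise. Then

$$
e=g_0-k(\cdot,\mathbf z)(k(\mathbf z,\mathbf z)+I)^{-1}(g_0(\mathbf z)-\mathbf v_{\mathbf z}).
$$

This is the residual of $g_0$ after regression on $g_0(\mathbf z)-\mathbf v_{\mathbf z}$, so $e\sim\mathcal{GP}(0,\Sigma)$. That is (6) with $\mathcal P=\emptyset$.

*Return.* The update (2) adds $\Sigma(\cdot,x_i)(v_i-\tilde v_i)$ to $e$. The noise $v_i$ has not been used before, so it is standard normal and independent of $(e,\mathcal G)$. The update therefore removes the $i$-th term from the mean in (6) and adds $\Sigma(\cdot,x_i)\Sigma(x_i,\cdot)$ to the covariance. This gives (6) for $\mathcal P\setminus\{i\}$.

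*Dispatch.* The tuple $\mathbf x=(\mathbf x_{\mathcal P},x_t)$ is $\mathcal G$-measurable. For this tuple, define an auxiliary Gaussian pair by

$$
e'\sim\mathcal{GP}(0,\Sigma),\qquad \mathbf u\mid e'\sim\mathcal N\bigl(e'(\mathbf x),\,I-\Sigma(\mathbf x,\mathbf x)\bigr).
$$

Then $\mathbf u\sim\mathcal N(0,I)$ and $\mathrm{Cov}(e'(\cdot),\mathbf u)=\Sigma(\cdot,\mathbf x)$. So the law in (6) is that of $e'$ given $\mathbf u_{\mathcal P}=\tilde{\mathbf v}_{\mathcal P}$.

By (1), $\tilde v_t$ is drawn from the law of $u_t$ given $e'=e$ and $\mathbf u_{\mathcal P}=\tilde{\mathbf v}_{\mathcal P}$. Hence $(e,\tilde v_t)$ given $\mathcal G$ has the law of $(e',u_t)$ given $\mathbf u_{\mathcal P}=\tilde{\mathbf v}_{\mathcal P}$. It follows that $\tilde v_t\mid\mathcal G\sim\mathcal N(0,1)$, and that (6) holds for $\mathcal P\cup\{t\}$ once $\tilde y_t$ is added to $\mathcal G$.

This proves the claim. It also shows that the $\tilde v_t$ are i.i.d. standard normal and independent of the seed. So the ideal run has law $P_f^\pi$.

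For fixed $f$, the actual and ideal runs are obtained by applying the same Markov kernel to $\mathcal{GP}(0,k)$ and $\mathcal{GP}(f,k)$. Every event of the run is thus a randomized test between these two laws. By Cameron–Martin and the Neyman–Pearson lemma, no such test improves on thresholding $\zeta$, which gives claim (1). Claim (2) follows, because $\Phi$ is Lipschitz with constant $1/\sqrt{2\pi}$ and the bound in claim (1) vanishes on null sets. ∎

**Proof of Theorem 3.** Draw the seed once, and condition on everything before the current attempt. Let $r_i=f(x_i)-\hat f(x_i)$, which is a function of $w_1,\dots,w_{i-1}$. In the true continuation of the run, the residuals $y_i-\hat f(x_i)$ have joint density $\prod_i\varphi(w_i-r_i)$, where $\varphi$ is the standard normal density. Its ratio to the proposal density is

$$
\Lambda(w)=\varsigma^{L}\exp\Bigl(\langle w,r\rangle-\frac{|r|^2}2-\frac{|w|^2}{2L}\Bigr).
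$$

In one round, evaluate each $x_i$ exactly $L$ times, average, and subtract $\hat f(x_i)$. This yields $\bar y\sim\mathcal N(r,I/L)$. The test flips two coins using separate rounds, and accepts if both are heads.

*First coin.* Use one round, and output heads with probability $\exp(-\varsigma^2|\bar y|^2/2)$. Since $1+\varsigma^2/L=\varsigma^2$, a Gaussian integral shows that heads has probability $\varsigma^{-L}e^{-|r|^2/2}$ given $w$.

*Second coin.* Put $\xi=\langle w,r\rangle-|w|^2/(2L)-3/2$. By (ii), $\xi\le L|r|^2/2-3/2\le-1$. Let $v=|w|^2/L$. Each round supplies

$$
v^{-1}\Bigl(\langle w,\bar y\rangle-\frac{|w|^2}{2L}-\frac32\Bigr)\sim\mathcal N(\xi/v,\,1/v).
$$

This is the increment, over time $1/v$, of a Brownian motion with drift $\xi$. Interpolating with independent Brownian bridges, whose law does not depend on the drift, produces the whole motion. Lemma 1 then gives heads with probability $e^\xi$, using at most $1+v\tau$ rounds.

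Given $w$, the attempt is accepted with probability $p\Lambda(w)$, where

$$
p=e^{-3/2}(1-1/L)^L\ge1/18.
$$

Since $\mathbb E\Lambda(w)=1$, each attempt succeeds with conditional probability $p$, and an accepted extension has the true conditional law. Claim (1) follows by induction over the accepted extensions.

An attempt takes at most $2+v\tau$ rounds. We have $\mathbb Ev^2\le8$, and Lemma 1 bounds $\mathbb E[\tau^2\mid w]$. So this cost has conditional second moment at most $C_1^2$, for an absolute constant $C_1$.

Let $n=\lceil T/L\rceil$. By Chebyshev's inequality, $36n$ attempts give fewer than $n$ successes with probability at most $9/n$. Applied to the martingale of centered costs, the same inequality shows that they take more than $72C_1n$ rounds with probability at most $1/(36n)$. This proves claim (2). ∎

**Proof of Theorem 4.** Take $m$ and $A$ from Lemma 3 with $\kappa=0.005$. Let $n=\lfloor T/(2m)\rfloor$ and $R=R_T$, and use the labelling of that lemma. Then $D\sim T/2$ and $J\asymp T$. Implied constants in this proof may depend on $q$ and the prior. For large $T$ we have $R\le D$ and

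$$
3R\sqrt q+\kappa D\le0.07D.\tag{7}
$$

*Step 1: independent bumps in the prior.* Let $k$ be the prior covariance. The paths are continuous and $\mathbb E\|f\|_\infty<\infty$, so we can fix $\rho\in(0,1]$ with

$$
\mathbb E\sup_{x\in[0,\rho]^d}|f(x)-f(0)|\le0.1.
$$

Divide $[0,\rho]^d$ into cubes of side $h=\rho/\lceil J^{1/d}\rceil$. Assign a different cube, with center $z_j$, to each cell $j$. Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^d$ with $0\le\psi\le1=\psi(0)$, and let $\psi_j(x)=\psi((x-z_j)/h)$.

For $\phi=\sum_jb_j\psi_j$ and any fixed integer $p\ge0$, disjointness of the supports gives $\|\phi\|_{H^p}^2=O(h^{d-2p}|b|^2)$. Hölder's inequality on the Fourier side extends this bound to real $p\ge0$. Taking $p=\nu+d/2$ gives $\|\phi\|_k^2=O(h^{-2\nu}|b|^2)$.

Hence there is $\theta\asymp h^\nu$, with $\theta\le1$, for which $b\mapsto\theta\sum_jb_j\psi_j$ is a contraction from $\mathbb R^J$ into the RKHS. Its adjoint is also a contraction. Applying the adjoint to linear combinations of the functions $k(\cdot,x)$ shows that $k-\theta^2\sum_j\psi_j\otimes\psi_j$ is positive semidefinite. We may therefore write

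$$
f=f_0+\theta\sum_j\beta_j\psi_j,\qquad \beta\sim\mathcal N(0,I_J),\qquad\theta^2D\asymp T^{1-2\nu/d},
$$

with $f_0$ a centered GP independent of $\beta$. Since $f_0=\mathbb E[f\mid f_0]$, Jensen's and Markov's inequalities show that the event

$$
\Omega=\Bigl\{\max_j|f_0(z_j)-f_0(0)|\le1\Bigr\}
$$

has probability at least $0.9$.

*Step 2: the policy and the test statistic.* For $t=1,\dots,D$, the policy evaluates $z_{j_t}$ and then the origin, with $j_t$ as in (3). It sets $\sigma_t=1$ if the first value exceeds the second, and $\sigma_t=-1$ otherwise. Any remaining evaluations are made at the origin.

The same rule extracts a sign string $\sigma$ from any purported run. Define $Z=\langle a(\sigma),\beta\rangle$. Let $P$ and $Q$ be the joint laws of $(f_0,\beta,\text{run})$ for the policy and for an arbitrary $(R,q)$-algorithm. In both cases the run depends on $(f_0,\beta)$ only through $f$. So

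$$
\mathrm{TV}(P,Q)=\mathbb E_f\,\mathrm{TV}(P^\pi_{f,T},Q_f).
$$

*Step 3: the statistic under $P$.* Condition on $f_0$, and on the observations and coefficients $\beta_{j_1},\dots,\beta_{j_{t-1}}$ from before step $t$. The coefficient $\beta_{j_t}$ is still standard normal, because the cells are distinct and all bumps vanish at the origin.

The difference observed at step $t$ is $\mu+\theta\beta_{j_t}+\mathcal N(0,2)$, where $\mu=f_0(z_{j_t})-f_0(0)$. So $\sigma_t\beta_{j_t}$ has conditional mean

$$
\frac{2\theta}{\sqrt{2+\theta^2}}\ \varphi\Bigl(\frac{\mu}{\sqrt{2+\theta^2}}\Bigr).
$$

This lies in $[0,\theta]$, and is at least $\theta/3$ on $\Omega$. The statistic $Z$ is the sum of these means plus a martingale of variance at most $D$. Hence

$$
P(Z>0.3\theta D)\ge0.9-\frac{900}{\theta^2D},\qquad\mathbb E_PZ\ge0.3\theta D,\qquad\mathbb E_PZ^2\le2D+2\theta^2D^2.\tag{8}
$$

*Step 4: the statistic under $Q$.* Let $\mathcal F_r$ be generated by $f_0$, all of the algorithm's randomness, and its first $r$ rounds. Let $N_{r,j}$ count the evaluations of round $r$ in the support of $\psi_j$.

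Each evaluation involves at most one coefficient. So, given $\mathcal F_r$, the $\beta_j$ are independent Gaussians, with precisions $\gamma_{r,j}\ge1$ that satisfy $0\le\gamma_{r,j}-\gamma_{r-1,j}\le\theta^2N_{r,j}$. Given $\mathcal F_{r-1}$, the changes in their posterior means are independent centered Gaussians with variances

$$
\gamma_{r-1,j}^{-1}-\gamma_{r,j}^{-1}\le\theta^2N_{r,j}.
$$

Thus $W_r=\theta^{-1}\mathbb E[\beta\mid\mathcal F_r]$ is $q$-limited.

Let $V=\max_\sigma\langle a(\sigma),W_R\rangle$. Choosing each sign to agree with $W_R$ at the current cell shows that $V\ge0$. Lemma 3 and (7) give $\mathbb EV\le0.07D$, so $V>0.28D$ has probability at most $1/4$.

The output is $\mathcal F_R$-measurable. Hence $Z$ equals $\theta\langle a(\sigma),W_R\rangle\le\theta V$ plus a conditionally centered term of variance at most $D$. Using also $|a(\sigma)|^2=D$ and $\mathbb E|W_R|^2\le Dq$, we obtain

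$$
Q(Z>0.3\theta D)\le\frac14+\frac{2500}{\theta^2D},\qquad\mathbb E_QZ\le0.07\theta D,\qquad\mathbb E_QZ^2\le D+q\theta^2D^2.\tag{9}
$$

*Step 5: conclusion.* If $\nu<d/2$, then $\theta^2D\to\infty$. The first bounds in (8) and (9) give $\mathrm{TV}(P,Q)\ge0.65-o(1)$.

If $\nu=d/2$, then $\theta^2D\asymp1$, and both second moments are $O(D)$. By Cauchy–Schwarz,

$$
(0.23\,\theta D)^2\le(\mathbb E_PZ-\mathbb E_QZ)^2\le2\,\mathrm{TV}(P,Q)\,(\mathbb E_PZ^2+\mathbb E_QZ^2).
$$

So $\mathrm{TV}(P,Q)$ is bounded away from zero. Both conclusions hold uniformly over algorithms. ∎

**Proof of Theorem 1.** *Claim (1).* For $q<4$, use $S(q)\ge1$. Otherwise let $L=\lfloor\sqrt q\rfloor$ and fix $\varepsilon>0$.

Since $f$ is uniformly continuous, there is a finite grid such that, with probability at least $1-\varepsilon$, every $f(x)$ is within $1/(2L)$ of the value at the nearest grid point. Finitely many replications estimate all grid values to within $1/(2L)$ with probability at least $1-\varepsilon$. Let $\hat f$ be the nearest-neighbor interpolant of these estimates.

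Apply Theorem 3, and stop with an arbitrary output if its bound on the rounds is exceeded. The error is at most $2\varepsilon+CL/T$, and the number of rounds is at most $C\lceil T/L\rceil$ plus a constant independent of $T$. As $\varepsilon$ is arbitrary, $S(q)\ge L/C\ge\sqrt q/(2C)$.

*Claim (2).* Choose $p\in(d/2,\nu)$ and a smooth compactly supported function $\chi$ equal to one on $\mathbb X$. Regard $f$ as a stationary process on $\mathbb R^d$. Up to a constant, $\mathbb E|\widehat{\chi f}(\omega)|^2$ is the convolution of $|\hat\chi|^2$ with the spectral density. Since $\hat\chi$ decays faster than any power, this is $O((1+|\omega|^2)^{-\nu-d/2})$. Hence $\mathbb E\|\chi f\|_{H^p}^2<\infty$.

So $f$ almost surely lies in the RKHS on $\mathbb X$ of a Matérn kernel $k_0$ of smoothness $p-d/2>0$. Apply Theorem 2 with $k=k_0/\lambda$ and a finite warm-up, alternating $q$ dispatches with $q$ returns. This takes $\lceil T/q\rceil$ rounds plus a constant independent of $T$. Its error is at most $\mathbb E\min\{1,\sqrt\lambda\,\|f\|_{k_0}\}$, which tends to zero as $\lambda\to0$. Thus $S(q)\ge q$.

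For the converse, let $s>q$ and $R=\lceil T/s\rceil$, and consider the policy that always evaluates the origin. The average of its $T$ observations is within $T^{-1/2}$ of $f(0)$ with probability $2\Phi(1)-1$.

Let $k$ now denote the prior covariance. Condition on $f-f(0)k(\cdot,0)/k(0,0)$, which is independent of $f(0)$. Since $|k(x,0)|\le k(0,0)$, the posterior of $f(0)$ after any $Rq$ evaluations is Gaussian with precision at most

$$
1/k(0,0)+Rq=(q/s+o(1))T.
$$

For any $(R,q)$-algorithm, the average of the reported values is therefore within $T^{-1/2}$ of $f(0)$ with probability at most $2\Phi(\sqrt{q/s})-1+o(1)$. So the error does not tend to zero, and $S(q)\le q$.

*Claim (3).* The lower bound is claim (1). The upper bound follows from Theorem 4, because $\mathrm{err}(T,R,q)$ is nonincreasing in $R$. ∎
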